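# Topological Stability of Calm Subsmooth Multifunctions in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that calmness and metric regularity determine the local topology of the solution sets of subsmooth multifunctions. The multifunction takes its values in a separable Banach space, and the reference solution set is assumed to be thick, that is, uniformly noncompact at arbitrarily small scales. If the multifunction is L-subsmooth and calm, then this set is locally homeomorphic to $\ell_2$. If it is subsmooth and has the Aubin property, then the whole family of solution sets is locally trivial. As an application, we consider smooth systems $g(x)+y\in\Lambda$ with $\Lambda$ an arbitrary closed convex set. Under Robinson's constraint qualification, either the feasible set is locally compact at the reference point, or the system is locally topologically equivalent to its linearization. Under uniform smoothness and a uniform Robinson condition, a nowhere locally compact feasible set keeps its homeomorphism type under $C^1$-small perturbations.

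**Key words.** subsmoothness, calmness, metric regularity, topological stability, Hilbert manifold

**AMS subject classifications.** 90C31, 49J53, 57N20, 46B20

## 1. Introduction

Subsmoothness, introduced by Aussel, Daniilidis, and Thibault [3], is a first-order substitute for convexity. Let $Y,X$ be Banach spaces, $M:Y\rightrightarrows X$ a closed multifunction, and $\bar x\in M(\bar y)$. One says that $M$ is calm at $(\bar y,\bar x)$ if, for some $\eta,\delta>0$,
$$d(x,M(\bar y))\le\eta\|y-\bar y\|\quad\forall y\in B(\bar y,\delta),\ x\in M(y)\cap B(\bar x,\delta).\tag{1.1}$$
Zheng and Ng [18] showed that, for L-subsmooth multifunctions, (1.1) can be studied through normal cones and coderivatives much as in the convex case. Their main models are convex-composite multifunctions and smooth constraint systems
$$M(y)=\{x\in X:\ g(x)+y\in\Lambda\}.\tag{1.2}$$
Such results, like Robinson's stability theorem [14], compare a nonconvex problem with convex ones by estimating distances. We ask whether the comparison is exact. Does a calm subsmooth problem have, in suitable coordinates, a convex solution set? Under metric regularity, can the coordinates be chosen simultaneously for all nearby $y$?

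For finite-dimensional $X$, questions of this kind are classical. Guddat, Jongen, and Rückmann [7] proved that the Mangasarian–Fromovitz condition characterizes the topological stability of compact feasible sets. Jongen, Twilt, and Weber [9] treated semi-infinite systems. Lytchak [10] obtained convex coordinates for sets of positive reach near points where the tangent cone has full dimension.

The methods of [7, 9] use the implicit function theorem for the equations and an inward vector field for the inequalities. These tools are unavailable for many problems in Banach spaces. The set $\Lambda$ may have empty interior in its closed affine hull, as with pointwise bounds in $L^2$, and kernels need not be complemented (see An and Neeb [1] for the resulting difficulties with equations). A general subsmooth multifunction has no derivative to invert at all.

We answer both questions affirmatively when $X$ is separable and $M(\bar y)$ is *thick* at $\bar x$. This means that there is $\mu>0$ such that, for arbitrarily small $\varrho>0$, the set $M(\bar y)\cap B(\bar x,\varrho)$ contains an infinite $\mu\varrho$-separated subset. Under these assumptions, calmness and L-subsmoothness make $M(\bar y)$ an $\ell_2$-manifold near $\bar x$. The Aubin property and subsmoothness make $\mathrm{Gr}(M)$ a local product over $Y$ (Theorem 4.2 and Corollary 4.3).

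For (1.2) with $g$ of class $C^1$ and $\Lambda$ closed and convex, Robinson's condition makes thickness equivalent to the failure of local compactness. In that case the system is topologically equivalent to its linearization (Theorem 5.2). With uniform hypotheses we also obtain a global stability theorem of the type of [7] for nowhere locally compact feasible sets (Theorem 5.4). We know of no earlier results of this kind for subsmooth multifunctions or for general convex constraints in Banach spaces. We do not treat nonseparable $X$, and we do not prove a linearization theorem in the locally compact case.

The topological methods come from Michael's paraconvex sets [11] and Toruńczyk's work on Hilbert manifolds [15, 16], with the correction concerning strong Z-sets explained in [5]. The closest result for a single set is the theorem of Dobrowolski and Toruńczyk [6] that a separable, closed, convex, non-locally compact subset of a Banach space is homeomorphic to $\ell_2$. A fibred theory for Hilbert cube fibres is due to Toruńczyk and West [17]. We need Hilbert space fibres over a possibly nonseparable base, so we give the fibred argument in full, with no claim of novelty for its general scheme.

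In section 3 we prove a triviality theorem for families of almost convex sets. In section 4 we derive its hypotheses from calmness, subsmoothness, and thickness. Section 5 treats constraint systems.

## 2. Preliminaries

Throughout, $X$ is a nonzero separable Banach space and $Y$ is any Banach space. We write $B_X$ for the closed unit ball, $B(x,r)$ for an open ball, and $t_+=\max\{t,0\}$. The Clarke tangent and normal cones are $T_c$ and $N_c$. Products carry the sum metric. Let $H=\ell_2$, let $\mathbb B$ and $\Sigma$ be its closed unit ball and unit sphere, and put $\Sigma_0=\Sigma\cup\{0\}$.

We use the following classical facts; see [4] for (i) and (ii), [2] for (iii), and [8] for (iv).

**Lemma 2.1.**

(i) (Kadets) *Every separable infinite-dimensional Banach space is homeomorphic to $H$.*

(ii) (Klee) *$\mathbb B$ is homeomorphic to $H$.*

(iii) (Anderson) *Let $A\subset H$ be a Z-set, that is, a closed set such that every continuous map of the Hilbert cube into $H$ is a uniform limit of continuous maps missing $A$. Then some homeomorphism of $H$ onto $H\times H$ carries $A$ into $H\times\{0\}$.*

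(iv) (Henderson and Schori) *Homotopy equivalent separable metrizable $\ell_2$-manifolds are homeomorphic.*

A compact subset of $\mathbb B$ can be moved off $\Sigma_0$ by a small contraction followed by a small translation. So by (ii) and (iii),
$$\text{some homeomorphism of }\mathbb B\text{ onto }H\times(H\times\mathbb R)\text{ carries }\Sigma_0\text{ into }H\times\{0\}.\tag{2.1}$$

All maps below are continuous. We often use the following consequence of partitions of unity. If a condition holds for all sufficiently small (or large) positive numbers, locally uniformly on a metrizable space, then some continuous positive function satisfies it.

A *space over* a metric space $P$ is a metrizable space with a given map into $P$. A *map over $P$* commutes with the given maps.

We say that $f:Z\to T$ *can be approximated* by maps of a given class if, for each continuous $c:T\to(0,\infty)$, the class contains a map $f'$ with $d(f',f)\le c\circ f$. It suffices to consider 1-Lipschitz $c$. Equivalently, for each open cover of $T$ there is $f'$ in the class such that $f(z)$ and $f'(z)$ lie in a common member, for every $z$. Thus approximation does not depend on the metric. It is transitive and is preserved by composition with a fixed map on either side.

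Given an open cover $\mathcal U$ of $Z$, call $f:Z\to T$ a *$\mathcal U$-map* if each point of $T$ has a neighborhood whose preimage lies in a member of $\mathcal U$. The next two lemmas are the usual Baire argument and Bing's shrinking criterion (cf. [16]).

**Lemma 2.2.** (i) *If $f$ is a $\mathcal U$-map, there is a positive 1-Lipschitz $c$ such that every $f'$ with $d(f',f)\le\frac12c\circ f$ is a $\mathcal U$-map.*

(ii) *Let $T$ be a complete metric space, $\mathcal F$ a set of maps $Z\to T$, and $\mathcal U_n$ open covers of $Z$. Suppose that, for every $n$, each member of $\mathcal F$ can be approximated by $\mathcal U_n$-maps in $\mathcal F$. Then each member of $\mathcal F$ can be approximated by maps which are uniform limits of members of $\mathcal F$ and are $\mathcal U_n$-maps for all $n$.*

*Proof.* (i) Choose $c$ so that each $f^{-1}(B(t,3c(t)))$ lies in a member of $\mathcal U$. If $d(f'(z),t)<c(t)$, then $d(f(z),t)<3c(t)$.

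(ii) Start with $f_0\in\mathcal F$ and a positive 1-Lipschitz $c_0\le1$. Inductively choose a $\mathcal U_n$-map $f_n\in\mathcal F$ with $d(f_n,f_{n-1})\le\frac18c_{n-1}\circ f_{n-1}$, and then $c_n\le c_{n-1}/2$ as in (i) for $f_n$. Induction on $m$ gives $d(f_m,f_n)\le\frac12c_n\circ f_n$ for $m\ge n$. The uniform limit of $(f_n)$ has the required properties. □

**Lemma 2.3.** *Let $\pi:Z\to T$ be a surjection between completely metrizable spaces, and let $\mathcal G$ be a group of homeomorphisms of $Z$. Suppose that, for each open cover $\mathcal U$ of $Z$, $\pi$ can be approximated by $\mathcal U$-maps $\pi\alpha$ with $\alpha\in\mathcal G$. Then $\pi$ can be approximated by homeomorphisms which are pointwise limits of such maps $\pi\alpha$.*

*Proof.* Fix complete metrics, and let $\mathcal U_n$ consist of the open sets of diameter less than $1/n$. For $\beta\in\mathcal G$, the hypothesis for the cover $\beta(\mathcal U_n)$ approximates $\pi\beta$ by $\mathcal U_n$-maps $\pi\alpha\beta$. So Lemma 2.2(ii) applies to $\mathcal F=\{\pi\alpha:\alpha\in\mathcal G\}$. For the resulting map $f$, convergence of $(f(z_k))$ forces $(z_k)$ to be Cauchy. Hence $f$ is a closed embedding. As a uniform limit of surjections, it has dense range. □

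## 3. Families of almost convex sets

In this section $P$ is a complete metric space, $M:P\rightrightarrows X$ has closed graph, $0<\varepsilon\le1/18$, and $0<\mu\le1$. Consider the following conditions.

**(A1)** $\rho(y,x):=d(x,M(y))$ is continuous on $P\times B(0,100)$, and $\rho(y,0)<1$ for all $y$.

**(A2)** For each $y\in P$ and each finite convex combination $z=\sum\lambda_ix_i$ of points of $M(y)\cap B(0,100)$,
$$d(z,M(y))\le\varepsilon\sum\lambda_i\|x_i-z\|.\tag{3.1}$$

**(A3)** There is a $\mu$-separated sequence $(a_n)$ in $B(0,1)$ with $\rho(y,a_n)<\varepsilon$ for all $n$ and $y$.

Put $E:=\mathrm{Gr}(M)\cap(P\times B(0,1))$. This is a completely metrizable space over $P$.

**Theorem 3.1.** *Suppose that* (A1)–(A3) *hold and $\varepsilon\le10^{-4}\mu^2$. Then $E$ is homeomorphic over $P$ to an open subset of $P\times H$.*

We first prove this for $E\times H$ in place of $E$, and then remove the factor $H$.

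### 3.1. Stable triviality

Only (A1) and (A2) are assumed in this subsection. The first lemma is a parametric form of Michael's iteration [11]. The second adapts Toruńczyk's factor construction [15].

**Lemma 3.2.** *There is a map $r:P\times B(0,3)\to X$ with $r(y,x)\in M(y)$ and $\|r(y,x)-x\|\le4\rho(y,x)$.*

*Proof.* Consider the open set where $\|x\|<20$ and $0<\rho(y,x)<4$. Near each of its points, some fixed $b\in X$ satisfies
$$\|b-x\|<2\rho(y,x),\qquad\rho(y,b)<\rho(y,x)/4.$$
A partition of unity gives a continuous convex combination $x^+=\sum\varphi_i(y,x)b_i$ of such points. Write $\rho=\rho(y,x)$, and replace each $b_i$ by a point of $M(y)$ within $\rho/4$ of it. Then (3.1) gives
$$\|x^+-x\|\le2\rho,\qquad\rho(y,x^+)\le\rho/4+\tfrac92\varepsilon\rho\le\rho/2.$$
Setting $x^+=x$ when $\rho=0$ preserves continuity. For $\|x\|<3$, the iterates of $x\mapsto x^+$ stay in $B(0,19)$ and converge uniformly. Their limit is $r(y,x)$. □

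**Lemma 3.3.** *$E\times H$ is homeomorphic over $P$ to an open subset of $P\times H$.*

*Proof.* Let $H_0$ be the separable Banach space of sequences $k=(k_n)_{n\ge1}$ in $X$ with $2^n\|k_n\|\to0$, normed by $\max_n2^n\|k_n\|$. For $(y,x)\in E$ and $\|k\|<1/100$, put $x_n=x+k_n$ and
$$\Theta(y,x,k)=(y,x_1,k'),\qquad k'_n=x_{n+1}-r(y,x_n).$$
Since $\|k_n'\|\le\|k_{n+1}\|+5\|k_n\|$, the values of $\Theta$ lie in the open set
$$W=\{(y,x_1,k')\in P\times X\times H_0:\ \|x_1\|<2,\ \rho(y,x_1)<\tfrac1{10},\ \|k'\|<\tfrac1{10}\}.$$

Conversely, given a point of $W$, define $x_{n+1}=r(y,x_n)+k_n'$. Then $\|x_2-x_1\|\le\frac25+\|k_1'\|$, and $\|x_{n+1}-x_n\|\le4\|k'_{n-1}\|+\|k_n'\|$ for $n\ge2$. So the sequence stays in $B(0,3)$ and converges to some $x\in M(y)$. Moreover,
$$2^n\|x_n-x\|\le20\max_{m\ge n-1}2^m\|k'_m\|\quad(n\ge2).$$
This defines $\Theta':W\to\mathrm{Gr}(M)\times H_0$ by $\Theta'(y,x_1,k')=(y,x,(x_n-x)_n)$.

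The estimates control the tails uniformly along convergent sequences of arguments, so $\Theta$ and $\Theta'$ are continuous. They are mutually inverse between $E\times B(0,1/100)$ and its open preimage under $\Theta'$. Finally, $X\times H_0$ and the open balls of $H_0$ are homeomorphic to $H$. □

### 3.2. General position

From now on the hypotheses of Theorem 3.1 are in force. For $u=(y,x)$, write $u+v=(y,x+v)$, and let $r(u)$ mean $(y,r(y,x))$. We form convex combinations of points over the same $y$, and write $|u-u'|$ for the distance in $P\times X$. If $u\in E$, and $w$ lies over the same $y$ with $|w-u|\le1$, then
$$|r(w)-u|\le5|w-u|.\tag{3.2}$$

A *gauge* is a 1-Lipschitz function $c:\mathrm{Gr}(M)\to[0,1]$ vanishing off $E$. It is *positive* if $c>0$ on $E$. Every positive continuous function on $E$ dominates a positive gauge. A point of $\mathrm{Gr}(M)$ at distance less than $c(u)$ from $u$ belongs to $E$. Put $\mu_0=\mu^2/36$.

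**Lemma 3.4.** *Let $f:Z\to E$ be a map over $P$, $c$ a gauge, and $\omega:Z\to[0,1]$ a continuous function with $\omega\le\frac12c\circ f$. Let $Q:Z\rightrightarrows X$ be upper semicontinuous with compact, possibly empty, values. Then there is $\tilde f:Z\to E$ over $P$ such that $|\tilde f-f|\le\omega$ and the $X$-component of $\tilde f(z)$ has distance at least $\mu_0\omega(z)/80$ from $Q(z)$.*

*Proof.* Bounded finite-dimensional sets are totally bounded. So after passing to a subsequence, we may assume $d(a_n,\mathrm{span}\{a_1,\dots,a_{n-1}\})\ge\mu/3$. Put $k(n+t)=(1-t)a_n+ta_{n+1}$ for $t\in[0,1)$. If $s=n+t$ and $s'\le s-2$, then
$$\|k(s)-k(s')\|\ge\max\{t\mu/3,\ \mu/3-2t\}\ge\mu_0.$$
Thus an open ball of radius $\mu_0/2$ contains $k(s)$ only for a bounded set of $s$. Consequently, for each compact $Q'$, we have $d(k(s),Q')>\mu_0/3$ for all large $s$.

Work on $\{\omega>0\}$, and write $f(z)=(y,x)$ and $\theta=\omega(z)/10$. The compact set $(Q(z)-(1-\theta)x)/\theta$ depends upper semicontinuously on $z$. Hence there is a continuous function $s(z)$ such that
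$$w:=(1-\theta)x+\theta k(s(z))\quad\text{satisfies}\quad d(w,Q(z))\ge\theta\mu_0/4.$$
Replace the two points $a_n,a_{n+1}$ occurring in $w$ by points of $M(y)$ within $\varepsilon$ of them. This moves $w$ by at most $\varepsilon\theta$, and the sum in (3.1) for the new combination is at most $6\theta$. Therefore $\rho(y,w)\le7\varepsilon\theta$ and
$$\|r(y,w)-w\|\le28\varepsilon\theta\le\theta\mu_0/8.$$
Put $\tilde f(z)=(y,r(y,w))$ where $\omega>0$, and $\tilde f=f$ elsewhere. Then $|\tilde f-f|\le3\theta\le\omega$, which also gives continuity. □

**Lemma 3.5.** *Let $\mathcal U$ be a countable open cover of a space $Z$ over $P$. Every map $f:Z\to E$ over $P$ can be approximated by $\mathcal U$-maps over $P$.*

*Proof.* Let $c$ be a positive gauge, and let $y(z)\in P$ be the base point of $z$. By separability, $\mathcal U$ has a countable open refinement $(V_i)$ with points $b_i\in X$ such that $|f(z)-(y(z),b_i)|<c(f(z))/10$ on $V_i$. Take a locally finite partition of unity $\varphi=(\varphi_i)$ subordinate to $(V_i)$, and put
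$$f_1(z)=r\Big(y(z),\sum\varphi_i(z)b_i\Big),$$
regarded as a point of the graph. By (3.2), $|f_1-f|\le\frac12c\circ f$.

Choose a continuous $\lambda\ge1/(c\circ f_1)$ with $\varphi_i(z)=0$ for $i>\lambda(z)$. Let
$$\Delta=\Big\{(w,t)\in\ell_1\times[1,\infty):\ w_i\ge0,\ \sum w_i=1,\ w_i=0\text{ for }i>t\Big\}.$$
Its subsets $\{t\le n\}$ are compact. Put $\nu=(y,\varphi,\lambda):Z\to P\times\Delta$, and let $\hat Z$ be the closure of $\nu(Z)$. The formula for $f_1$ defines a map $\hat f$ on $\hat Z$ with $\hat f\nu=f_1$. Its values lie in $E$, since $c\circ\hat f\ge1/t$. The open sets $\{w_i>0\}$ show that $\nu$ is a $\mathcal U$-map. It therefore suffices to approximate $\hat f$ by closed embeddings over $P$.

Let $h:\hat Z\to E$ be any map over $P$, and let $c'$ be a positive gauge. We make two kinds of modification.

(a) Apply Lemma 3.4 with $\omega=\frac12c'\circ h$ and $Q(y,w,t)=\{\xi_i:i\le t\}$, where $(\xi_i)$ is dense in $X$. Suppose that $\tilde h(z_k)\to u\in E$ and the $t$-coordinates of $z_k$ tend to infinity. Then $\omega(z_k)\to0$, so $c'(u)=0$, which is impossible. Thus $\tilde h$ is a $\mathcal U'$-map for the cover $\mathcal U'$ by the sets $\{t<n\}$.

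(b) Let $C_1,C_2\subset\Delta$ be disjoint compact sets, and put $\hat C_i=\hat Z\cap(P\times C_i)$. Apply Lemma 3.4 with $\omega$ positive on $\hat C_1$ and zero on $\hat C_2$. Take for $Q(y,w,t)$ the set of $X$-components of the points of $h(\hat C_2)$ over $y$. Then $\tilde h(\hat C_1)$ and $\tilde h(\hat C_2)$ are disjoint, and they are closed because the $C_i$ are compact. So $\tilde h$ is a $\mathcal U'$-map for $\mathcal U'=\{\hat Z\setminus\hat C_1,\hat Z\setminus\hat C_2\}$.

Countably many pairs $(C_1,C_2)$ separate the points of $\Delta$. By Lemma 2.2(ii), $\hat f$ can be approximated by maps over $P$ having all these properties at once. Such a map is injective by (b) and proper by (a). Hence it is a closed embedding. □

Let $p:E\times\mathbb B\to E$ be the projection, and from now on put $Z=E\times\Sigma$.

**Lemma 3.6.** *The map $p|_Z$ can be approximated by closed embeddings $j:Z\to E$ over $P$ whose image $A$ has the following property.*

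(Z) *For every gauge $c$ that is positive on $A$, there is $e:E\to E$ over $P$ with $|e(u)-u|\le c(u)$ and $\overline{e(E)}\cap A=\emptyset$.*

*Proof.* With a positive gauge $c_0$, the map $(u,\sigma)\mapsto(u,\sigma,1/c_0(u))$ embeds $Z$ as a closed subset of $P\times(X\times H\times\mathbb R)$. Let $\mathcal U_n$ be the cover of $Z$ induced by a countable cover of the second factor by balls of radius $1/n$. A map over $P$ that is a $\mathcal U_n$-map for all $n$ is a closed embedding, by the Cauchy argument of Lemma 2.3.

Let $Z^+$ be the disjoint union of $Z$ and $E\times[0,1]$. Let $\mathcal F$ consist of the maps $J:Z^+\to E$ over $P$ for which there is $t_0>0$ with $J(u,t)=u$ whenever $t\le t_0$. For each $n$, consider the two covers
$$\{G\cup(E\times[0,1]):G\in\mathcal U_n\},\qquad\{Z^+\setminus Z,\ Z^+\setminus(E\times[1/n,1])\}.$$
For either cover $\mathcal U$, being a $\mathcal U$-map depends only on the values on $Z\cup(E\times[1/n,1])$.

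Approximate $J\in\mathcal F$ by a $\mathcal U$-map $J'$, using Lemma 3.5. Replace $J'$ by $r((1-\chi)J+\chi J')$, where $\chi:Z^+\to[0,1]$ equals 1 on $Z\cup(E\times[1/n,1])$ and 0 on $E\times[0,1/(2n)]$. By (3.2), this gives approximations by $\mathcal U$-maps in $\mathcal F$.

Apply Lemma 2.2(ii), with a complete metric on $E$ dominating the given one. We obtain $J$ with three properties:

- $j=J|_Z$ is a closed embedding, as close to $p|_Z$ as we wish;
- $A=j(Z)$ misses $\overline{J(E\times[t,1])}$ for each $t>0$;
- $J(u,t)\to u$ uniformly as $t\to0$.

Choose a continuous $\psi:[0,1]\to[0,1]$, vanishing only at 0, with $|J(u,\psi(s))-u|\le s$ for all $u$ and $s$. Put $e(u)=J(u,\psi(c(u)/2))$. If $e(u_k)\to a\in A$, then $\liminf c(u_k)\ge\frac23c(a)>0$. This contradicts the second property. □

### 3.3. Removing the factor $H$

We begin with a fibred unknotting lemma, based on Klee's device of passing to a graph.

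**Lemma 3.7.** *Let $c$ be a gauge, and let $j:E\times\Sigma_0\to E$ be a map over $P$ with $|j-p|\le c\circ p/50$. Then there is a homeomorphism $\alpha$ of $E\times\mathbb B$ over $P$ such that*
$$p\alpha=j\ \text{ on }E\times\Sigma_0,\qquad|p\alpha-p|\le c\circ p.$$
*It fixes every point $m$ with $c(p(m))=0$, and every $m\in E\times\Sigma_0$ with $j(m)=p(m)$.*

*Proof.* By Lemma 3.3, identify $E\times H$ with an open set $N\subset P\times H$. By (2.1), identify $E\times\mathbb B$ with $N\times(H\times\mathbb R)$. Then $p$ factors through $N$, and $E\times\Sigma_0=Z_1\times\{0\}$ with $Z_1$ closed in $N$. Extend $v=j-p:Z_1\to X$ to $N$ by Dugundji's theorem, and truncate it radially so that $\|v\|\le c\circ p/50$. Put $\lambda(n)=1/\min\{1,d(n,(P\times H)\setminus N)\}$.

Consider parameters $q=(y,w,\tau)\in P\times H\times\mathbb R$. If $n=(y,w)\in N$, write $n=(u,h)\in E\times H$. Let $\Omega$ be the open set of $q$ with $n\in N$, $c(u)>0$, and $|\tau-\lambda(n)|<2$. For $q\in\Omega$ define
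$$v_q=(1-|\tau-\lambda(n)|)_+\,v(n),\qquad\gamma_q(t)=(r(u+tv_q),h),\quad0\le t\le1.$$
This path lies in $N$ over $y$, so we regard it as a path in $H$ starting at $w$. Its $p$-image is within $c(u)/10$ of $u$. Choose a continuous $\delta(q)\in(0,c(u)]$ such that the open $2\delta(q)$-neighborhood $T_q$ of the path satisfies
$$\{y\}\times T_q\subset N,\qquad p(\{y\}\times T_q)\subset B(u,c(u)/4).\tag{3.3}$$

Extend $\gamma_q$ by constants outside $[0,1]$. Let $\tilde\gamma_q(t)$ be its average over $[t,t+s(q)]$, where $s(q)\in(0,1]$ is continuous and so small that $\|\tilde\gamma_q-\gamma_q\|<\delta(q)$. Let $\phi_q:H\to H$ be the flow, from time $-1$ to time $1$, of
$$\dot\xi=\big(1-\|\xi-\tilde\gamma_q(t)\|/\delta(q)\big)_+\,\tilde\gamma_q'(t).$$
The right side is continuous, and Lipschitz in $\xi$ locally uniformly in $q$. So $\phi_q$ and its inverse are jointly continuous in $(q,\xi)$. Since $\tilde\gamma_q$ is a solution, $\phi_q(w)=\gamma_q(1)$. Moreover, $\phi_q$ is the identity off $T_q$, and it is the identity everywhere if $v_q=0$.

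Put $\phi_q=\mathrm{id}$ for $q\notin\Omega$. Joint continuity persists. Indeed, at a boundary point of $\Omega$ we have $n\in N$, because $\lambda$ is bounded along an approaching sequence. Then either $|\tau-\lambda(n)|=2$, and $v_q=0$ nearby, or $c(u)=0$, and the diameters of the sets $T_q$ tend to 0.

Define homeomorphisms of $N\times(H\times\mathbb R)$ by
$$\Xi(y,w,\zeta)=\big(y,w,\zeta+(w,\lambda(y,w))\big),\qquad\Phi(y,w',\zeta)=\big(y,\phi_{(y,\zeta)}(w'),\zeta\big),$$
and put $\alpha=\Xi^{-1}\Phi\Xi$. Note that $p\Xi=p$. For $n=(y,w)\in Z_1$, the parameter used at $\Xi(n,0)$ is $q=(y,w,\lambda(n))$, for which $v_q=v(n)$. Hence $p\alpha(n,0)=j(n)$, and $(n,0)$ is fixed if $v(n)=0$.

If $\alpha$ moves $m$, then by (3.3) both $p(m)$ and $p\alpha(m)$ lie in some ball $B(u,c(u)/4)$. So $c(p(m))\ge\frac34c(u)>0$ and $|p\alpha(m)-p(m)|\le c(p(m))$. □

For a nonempty closed set $A\subset E$, put $d_A=\min\{1,d(\cdot,A)\}$ and
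$$E_A=\{(u,h)\in E\times H:\ \|h\|\le d_A(u)\},\qquad\pi(u,b)=(u,d_A(u)b).$$
Thus $\pi:E\times\mathbb B\to E_A$ collapses the balls over $A$ and is a homeomorphism over $E\setminus A$.

**Lemma 3.8.** *If $A$ has property* (Z), *then $\pi$ can be approximated by homeomorphisms over $P$ that agree with $\pi$ on $E\times\{0\}$.*

*Proof.* We apply Lemma 2.3 to the group of homeomorphisms over $P$ that fix $E\times\{0\}$ pointwise. Let $\mathcal U$ and $\mathcal V$ be open covers of $E\times\mathbb B$ and $E_A$. Choose a positive gauge $c_1$ such that, for each $a\in A$, the sets
$$\{(u,b):|u-a|\le2c_1(a),\ \|b\|\le2c_1(a)\},\qquad\{(u,h)\in E_A:|u-a|\le2c_1(a)\}\tag{3.4}$$
lie in members of $\mathcal U$ and $\mathcal V$, respectively. Define gauges
$$c=\tfrac13\big(c_1-2d(\cdot,A)\big)_+,\qquad c'=\tfrac12(c-c_1/6)_+.$$
Both are positive on $A$. If $c(u)>0$, there is $a\in A$ with $|u-a|<c_1(u)/2$. Then $c_1(u)\le2c_1(a)$, and the part of $E_A$ over $\{u':|u'-u|\le c(u)\}$ lies in the second set in (3.4).

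Take $e$ from (Z) for the gauge $c'/50$. Apply Lemma 3.7, with gauge $c'$, to $j(u,\sigma)=e(u)$ and $j(u,0)=u$. Call the resulting homeomorphism $\beta$. Choose a closed neighborhood $W$ of $A$ in $E$ that misses $\overline{e(E)}$ and lies in $\{c'>0\}$. The open set $G=(p\beta)^{-1}(E\setminus W)$ contains $E\times\Sigma$. It also contains $\{u\}\times\mathbb B$ whenever $c'(u)=0$.

Put $\delta=c_1/2$. Choose a continuous $t(u,\sigma)\in(\delta(u),1)$ such that $(u,s\sigma)\in G$ for $s\ge t(u,\sigma)$. Let
$$t'=\delta+\min\{1,6c/c_1\}(t-\delta).$$
Then $t'=t$ where $c'>0$, and $t'=\delta$ where $c=0$. Let $\varsigma$ act on each radius $\{(u,s\sigma):0\le s\le1\}$ by the piecewise affine bijection that fixes $[0,\delta(u)/2]$ pointwise and sends $\delta(u)$ to $t'(u,\sigma)$. This homeomorphism carries $\{\|b\|\ge\delta(u)\}$ into $G$.

The map $\alpha=\beta\varsigma$ belongs to our group, is the identity where $c\circ p=0$, and satisfies $|p\alpha-p|\le c\circ p$. Hence $\pi\alpha(m)$ and $\pi(m)$ always lie in a common member of $\mathcal V$.

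It remains to show that $\pi\alpha$ is a $\mathcal U$-map. Over $E\setminus A$ this is automatic. Let $a\in A$, and suppose that $p\alpha(u,b)\in W\cap B(a,c_1(a))$. Then $\|b\|<\delta(u)$ and $|u-a|\le c_1(a)+c_1(u)/3$. It follows that $(u,b)$ lies in the first set in (3.4). □

*Proof of Theorem 3.1.* By Lemmas 2.1(ii) and 3.3, it suffices to show that $E\times\mathbb B$ and $E$ are homeomorphic over $P$. We verify the hypothesis of Lemma 2.3 for $p$ and the group of all homeomorphisms over $P$.

Let $\mathcal U$ be an open cover of $E\times\mathbb B$, and let $c$ be a positive gauge. Decreasing $c$, we may assume that each set
$$\{(u',b):\ |u'-u|\le3c(u),\ \|b\|\le3c(u)\}\tag{3.5}$$
lies in a member of $\mathcal U$.

*Step 1.* Choose $j$ and $A=j(Z)$ by Lemma 3.6, and extend $j$ by $p$ to $E\times\{0\}$. Lemma 3.7 gives $\alpha_1$ with $p\alpha_1=j$ on $Z$, and $p\alpha_1$ can be made as close to $p$ as we wish. The set $\alpha_1(Z)$ is the graph of a map $A\to\mathbb B$. Identify $\mathbb B$ with $H$ so that 0 corresponds to 0, extend this map to $E$, and subtract it. We obtain a homeomorphism $\alpha_2$ with $p\alpha_2=p$ and $\alpha_2\alpha_1(z)=(j(z),0)$ for $z\in Z$.

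Take a homeomorphism $\theta$ approximating $\pi$ as in Lemma 3.8. Let $p_A:E_A\to E$ be the projection, and put $f=p_A\theta\alpha_2\alpha_1$. Since $p_A\pi=p$, we can arrange that $|f-p|\le c\circ p/4$. We have $f=j$ on $Z$, and the definition of $E_A$ gives
$$f(m_k)\to j(z),\ z\in Z\quad\Longrightarrow\quad m_k\to z.\tag{3.6}$$

Moreover, $f$ can be approximated by maps $p\alpha$. Indeed, let $\theta'$ be another homeomorphism from Lemma 3.8, and put $\alpha=\theta'^{-1}\theta\alpha_2\alpha_1$. Then $f=p_A\theta'\alpha$ and $p\alpha=p_A\pi\alpha$, and $\theta'$ may be arbitrarily close to $\pi$.

*Step 2.* For $z=(u,\sigma)\in Z$ and $t\in[0,1]$, write $[z,t]=(u,(1-t)\sigma)$. Choose a positive 1-Lipschitz function $\eta$ on $Z$ with $\eta(z)\le c(u)/4$, such that every ball $B([z,t],5\eta(z))$ lies in a member of $\mathcal U$. Put
$$t_i(z)=(1-c(u)/2)e^{-i\eta(z)}\quad(i\ge0),\qquad G_z=Z\cap B(z,\eta(z)^2/2).$$
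For $z'\in G_z$ we have $|\log(\eta(z')/\eta(z))|\le\eta(z)$. Since $se^{-s}\le1$ for $s\ge0$, it follows that
$$|t_i(z')-t_i(z)|\le2\eta(z),\qquad0<t_i(z)-t_{i+1}(z)\le\eta(z).\tag{3.7}$$

By (3.6), each point $j(z)$ has an open neighborhood whose $f$-preimage lies in $\{[z',t]:z'\in G_z,\ t<1\}$. Let $W_0$ be the union of these neighborhoods.

For a continuous $\tau:Z\to(0,1)$, put $N(\tau)=\{[z,t]:t\le\tau(z)\}$. By (3.6), the closure of the $f$-image of the complement of $N(\tau)$ misses $A$. On the other hand, every neighborhood of $A$ contains $\overline{f(N(\tau))}$ for a suitably small $\tau$. We can therefore choose continuous functions $t_0=\tau_0>\tau_1>\cdots>0$, with $\tau_i\le2^{-i}$, such that the sets $N_i=N(\tau_i)$ satisfy
$$\overline{f(N_1)}\subset W_0,\qquad\overline{f(N_{i+1})}\cap\overline{f(N_i^c)}=\emptyset\quad(i\ge1).\tag{3.8}$$

Let $\varsigma[z,t]=[z,R(z,t)]$. Here $R(z,\cdot)$ fixes 0 and all points of $[t_0(z),1]$, and maps $[\tau_{i+1}(z),\tau_i(z)]$ affinely and increasingly onto $[t_{i+1}(z),t_i(z)]$. Then $\varsigma$ is a homeomorphism with $p\varsigma=p$.

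*Step 3.* We show that each $u\in E$ has a neighborhood $W$ such that $\varsigma(f^{-1}(W))$ lies in a member of $\mathcal U$.

Suppose first that $u\notin\overline{f(N_2)}$. Take $W\subset B(u,c(u))$ missing $f(N_2)$. If $(u',b)\in\varsigma(f^{-1}(W))$, then $|u'-u|\le c(u)+c(u')/4$, so $|u'-u|\le2c(u)$. The radial coordinate $t$ of this point is at least $t_2$, so $\|b\|\le c(u')\le3c(u)$. Thus the point lies in (3.5).

Otherwise $u\in W_0$, and we may choose $z$ and $W$ with $f^{-1}(W)\subset\{[z',t]:z'\in G_z,\ t<1\}$. There are two cases.

- There is a largest $i\ge2$ with $u\in\overline{f(N_i)}$. By (3.8), shrink $W$ so that $f^{-1}(W)\subset N_{i-1}\setminus N_{i+1}$. Then (3.7) gives $\varsigma(f^{-1}(W))\subset B([z,t_i(z)],5\eta(z))$.
- There is no largest index. Choose $i\ge1$ with $t_i(z)\le\eta(z)$, and by (3.8) shrink $W$ so that $f^{-1}(W)\subset N_i$. Then $\varsigma(f^{-1}(W))\subset B(z,5\eta(z))$.

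So $f\varsigma^{-1}$ is a $\mathcal U$-map within $c\circ p/4$ of $p$. By Step 1 and Lemma 2.2(i), some $p\alpha\varsigma^{-1}$ is a $\mathcal U$-map within $c\circ p$ of $p$. Lemma 2.3 now applies. □

## 4. Local triviality of calm multifunctions

Let $M:Y\rightrightarrows X$ be closed and $\bar x\in M(\bar y)$. To treat calmness and metric regularity together, fix a closed set $P\subset Y$ containing $\bar y$. We say that $M$ is *calm along $P$* at $(\bar y,\bar x)$ if, for some $\eta,\delta>0$,
$$d(x,M(y))\le\eta\|y'-y\|\quad\forall y\in P\cap B(\bar y,\delta),\ y'\in B(\bar y,\delta),\ x\in M(y')\cap B(\bar x,\delta).\tag{4.1}$$
We say that $M$ is *L-subsmooth along $P$* there if for each $\varepsilon>0$ there is $\delta>0$ such that
$$\langle y^*,y'-y\rangle+\langle x^*,x-u\rangle\le\varepsilon(\|y'-y\|+\|x-u\|)\tag{4.2}$$
whenever $(y,u),(y',x)\in\mathrm{Gr}(M)$ are within $\delta$ of $(\bar y,\bar x)$, $y\in P$, and $(y^*,x^*)\in N_c(\mathrm{Gr}(M),(y,u))\cap(B_{Y^*}\times B_{X^*})$.

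For $P=\{\bar y\}$ these are calmness and the L-subsmoothness of [18]. For $P=Y$ they are the Aubin property (metric regularity of $M^{-1}$) and subsmoothness.

The next lemma links these notions to section 3. Two-point inequalities of this type were studied by Ngai and Penot [12]. Here the constant must not depend on the number of points.

**Lemma 4.1.** *Suppose that $M$ is calm and L-subsmooth along $P$ at $(\bar y,\bar x)$. For every $\varepsilon>0$ there is $\delta>0$ such that* (3.1) *holds for all $y\in P\cap B(\bar y,\delta)$ and all convex combinations of points $x_i\in M(y)\cap B(\bar x,\delta)$.*

*Proof.* Assume $\eta\ge1$, and define $\varepsilon_1$ by $6\eta\varepsilon_1=\varepsilon/(1+\varepsilon)$. Choose $\delta$ so that (4.1), and (4.2) with $\varepsilon_1$, hold with radius $4\delta$. Let $z=\sum\lambda_ix_i\notin M(y)$. Ekeland's principle gives $u\in M(y)$ with $\|z-u\|\le\|z-x_1\|$ and
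$$\|z-u\|\le\|z-u'\|+\tfrac12\|u'-u\|\quad\forall u'\in M(y).\tag{4.3}$$
In particular, $u\in B(\bar x,3\delta)$. Put $s=\sum\lambda_i\|x_i-u\|>0$.

By (4.2), $\langle x^*,z-u\rangle\le\varepsilon_1s$ for every Clarke normal $(y^*,x^*)\in B_{Y^*}\times B_{X^*}$ at $(y,u)$. The distance from a vector to a closed convex cone is the supremum of its pairings with the polar elements of norm at most one. Hence there is $(k,v)\in T_c(\mathrm{Gr}(M),(y,u))$ with
$$\|k\|+\|v-(z-u)\|<2\varepsilon_1s.$$
Choose $t_n\downarrow0$ and $(k_n,v_n)\to(k,v)$ with $u+t_nv_n\in M(y+t_nk_n)$. By (4.1), for large $n$ there is $u_n\in M(y)$ with
$$\|u_n-u-t_n(z-u)\|\le2\eta\varepsilon_1st_n.$$
Substituting $u'=u_n$ in (4.3) yields
$$\|z-u\|\le6\eta\varepsilon_1s\le\frac{\varepsilon}{1+\varepsilon}\Big(\sum\lambda_i\|x_i-z\|+\|z-u\|\Big).$$
Rearranging gives (3.1). □

We call $M$ *locally trivial along $P$* at $(\bar y,\bar x)$ if there are an open neighborhood $P_0$ of $\bar y$ in $P$ and a homeomorphism, over $P_0$, of $P_0\times\ell_2$ onto an open neighborhood of $(\bar y,\bar x)$ in $\mathrm{Gr}(M)\cap(P\times X)$.

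**Theorem 4.2.** *Let $X$ be separable, and suppose that $M$ is calm and L-subsmooth along $P$ at $(\bar y,\bar x)$.*

(i) *If $M(\bar y)$ is thick at $\bar x$, then $M$ is locally trivial along $P$ at $(\bar y,\bar x)$.*

(ii) *Without thickness, the same conclusion holds for $y\mapsto M(y)\times\ell_2$ at $(\bar y,(\bar x,0))$.*

*Proof.* We may assume $\bar x=0$.

(i) Let $\mu\le1$ be a thickness constant, and put $\varepsilon=10^{-4}\mu^2$. Take $\delta$ as in Lemma 4.1 and (4.1). Choose $\varrho<\delta/300$ such that $M(\bar y)\cap B(0,\varrho)$ contains an infinite $\mu\varrho$-separated set. Let $P_1$ be the intersection of $P$ with a closed ball about $\bar y$ of radius less than $\min\{\delta,\varepsilon\varrho/\eta\}$.

For $y\in P_1$, every point of $M(\bar y)\cap B(0,\varrho)$ is at distance less than $\varepsilon\varrho$ from $M(y)$. For $\|x\|<100\varrho$, almost nearest points to $x$ in $M(y)$ lie in $B(0,\delta)$. So (4.1) shows that $d(x,M(y))$ is $\eta$-Lipschitz in $y\in P_1$. After rescaling $X$ by $1/\varrho$, conditions (A1)–(A3) hold over $P_1$.

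By Theorem 3.1, a neighborhood of $(\bar y,0)$ in the graph over $P_1$ is homeomorphic over $P_1$ to an open subset of $P_1\times H$. Restrict to a product of a neighborhood of $\bar y$ and an open ball of $H$.

(ii) Argue in the same way with $\varepsilon=1/18$, using Lemma 3.3 in place of Theorem 3.1. □

**Corollary 4.3.** *Let $X$ be separable and $M(\bar y)$ thick at $\bar x$.*

(i) *If $M$ is L-subsmooth and calm at $(\bar y,\bar x)$, then a neighborhood of $\bar x$ in $M(\bar y)$ is homeomorphic to $\ell_2$.*

(ii) *If $M$ is subsmooth and has the Aubin property at $(\bar y,\bar x)$, then $M$ is locally trivial along $Y$ there.*

None of calmness, subsmoothness, and thickness can be omitted.

*Example 4.4.* (a) Let $A$ be the union of two closed balls of $H$ touching at 0. It is thick at 0, and the removal of 0 disconnects each neighborhood of 0 in $A$. The constant multifunction with value $A$ has the Aubin property. Also, $A$ is the zero set of a $C^1$ function $g$, namely the product of the squared distances to the two balls. By [18, Proposition 3.3], $y\mapsto g^{-1}(-y)$ is subsmooth. In both cases the conclusion of Corollary 4.3(i) fails.

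(b) Let $M(y)=\{(t,v)\in\mathbb R\times H:\|v\|\le y^2+t^2\}$ for $y\in\mathbb R$. Radial contraction of $v$ shows that $M$ has the Aubin property at the origin. Write $w=(y,t)$. At a boundary point of the graph with $w\ne0$, the normal cone is spanned by $(-2w,v/\|v\|)$, and
$$\langle(-2w,v/\|v\|),(w'-w,v'-v)\rangle\le\|w'-w\|^2\quad\forall(w',v')\in\mathrm{Gr}(M).$$
At the origin the Clarke tangent cone contains $\mathbb R^2\times\{0\}$. So every Clarke normal there has the form $(0,v^*)$, and $\langle v^*,v'\rangle\le\|v^*\|\|w'\|^2$ on the graph. Hence $M$ is subsmooth. The set $M(0)$ is nowhere locally compact, yet 0 is a cut point. Thus thickness cannot be weakened to the failure of local compactness.

## 5. Application to constraint systems

Let $M$ be given by (1.2), where $g:X\to Y$ is $C^1$ and $\Lambda\subset Y$ is closed and convex. Fix $\bar x\in M(0)$, and let
$$L(y)=\{x:\ g(\bar x)+g'(\bar x)(x-\bar x)+y\in\Lambda\}.$$
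Both $M$ and $L$ are subsmooth by [18, Proposition 3.3]. Robinson's constraint qualification is the condition $0\in\mathrm{int}(g(\bar x)+g'(\bar x)X-\Lambda)$. By the Robinson–Ursescu theorem, it is equivalent to
$$\delta B_Y\subset g(\bar x)+g'(\bar x)B_X-\Lambda\quad\text{for some }\delta\in(0,1].\tag{5.1}$$

Homotheties show that a closed convex set is either boundedly compact or thick at each of its points. Under (5.1) the nonlinear system obeys the same alternative. Part (i) of the following lemma is a quantitative form of Robinson's theorem [14].

**Lemma 5.1.** *Let $\ell:X\to Y$ be continuous and affine, with $\delta B_Y\subset\ell(x_0+B_X)-\Lambda$ and $0<\delta\le1$. Let $0<R\le1$ and $f=\ell+h$, where $\|h(x_0)\|\le\delta/4$ and $h$ is $\delta/32$-Lipschitz on $x_0+RB_X$. Put $\kappa=16/\delta$.*

(i) *$d(x,f^{-1}(\Lambda))\le\kappa\,d(f(x),\Lambda)$ whenever $\|x-x_0\|+\kappa\,d(f(x),\Lambda)\le R$.*

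(ii) *If $\ell^{-1}(\Lambda)$ is locally compact, then $f^{-1}(\Lambda)\cap(x_0+RB_X)$ is compact.*

*Proof.* Put $C(y)=\ell^{-1}(\Lambda-y)$. Let $\|x-x_0\|\le1$, $\|y\|\le\delta/2$, and $0\ne w\in\ell(x)+y-\Lambda$. There is $x'\in x_0+B_X$ with $-\delta w/(2\|w\|)\in\ell(x')+y-\Lambda$. For $\theta=\|w\|/(\|w\|+\delta/2)$, the point $(1-\theta)x+\theta x'$ lies in $C(y)$. Hence
$$d(x,C(y))\le(4/\delta)\,d(\ell(x)+y,\Lambda).\tag{5.2}$$

(i) Starting from $x_1=x$, choose $x_{n+1}\in C(h(x_n))$ with $\|x_{n+1}-x_n\|\le(8/\delta)d(f(x_n),\Lambda)$. Each step divides $d(f(x_n),\Lambda)$ by at least 4. So the sequence stays in $x_0+RB_X$ and converges to a solution within $\kappa\,d(f(x),\Lambda)$ of $x$.

(ii) For $\|y\|\le\delta$, the set $C(-y)$ is nonempty and $\frac12(C(y)+C(-y))\subset C(0)$. Thus $C(y)$ is boundedly compact. Suppose that the set in (ii) has Kuratowski measure of noncompactness $\alpha>0$. Split it into finitely many nonempty sets $S_i$ of diameter at most $2\alpha$, and choose $x_i\in S_i$. By (5.2), every point of $S_i$ is within $(4/\delta)(\delta/32)2\alpha=\alpha/4$ of $C(h(x_i))$. Hence each $S_i$ has measure at most $\alpha/2$, a contradiction. □

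**Theorem 5.2.** *Let $X$ be separable, $g$ of class $C^1$, and $\Lambda$ closed and convex.*

(i) *If $M$ is calm at $(0,\bar x)$ and $L(0)$ is not locally compact, then a neighborhood of $\bar x$ in $M(0)$ is homeomorphic to $\ell_2$.*

(ii) *If Robinson's constraint qualification holds at $\bar x$, then exactly one of the following occurs.*

- (a) *Both $M(0)$ and $L(0)$ are locally compact at $\bar x$.*
- (b) *Both $M$ and $L$ are locally trivial along $Y$ at $(0,\bar x)$. In particular, there is a homeomorphism $(y,x)\mapsto(y,\Psi_y(x))$ between neighborhoods of $(0,\bar x)$ in $\mathrm{Gr}(L)$ and in $\mathrm{Gr}(M)$, with $\Psi_0(\bar x)=\bar x$.*

*Proof.* (i) Take a $\mu$-separated sequence $\bar x+k_n\in L(0)$ with $\|k_n\|<1$. By convexity and differentiability, $d(g(\bar x+tk_n),\Lambda)=o(t)$ uniformly in $n$. By calmness, $d(\bar x+tk_n,M(0))=o(t)$ uniformly in $n$. So $M(0)$ is thick at $\bar x$, and Corollary 4.3(i) applies.

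(ii) Lemma 5.1(i), applied to $g+y$ and to its linearization, gives the Aubin property of $M$ and $L$. If $L(0)$ is locally compact, Lemma 5.1(ii) gives (a). Otherwise $L(0)$ is thick at $\bar x$, and so is $M(0)$ by the proof of (i). Corollary 4.3(ii) then gives local trivializations of both multifunctions. Compose them, after a translation in $\ell_2$. The alternatives exclude each other because $\ell_2$ is nowhere locally compact. □

*Example 5.3.* Let $C=\{x\in L^2(0,1):|x|\le1\text{ a.e.}\}$. Consider the constraints $x\in C$ and $g_0(x)=0$, where $g_0:L^2(0,1)\to\mathbb R^m$ is $C^1$. The set $C$ has empty interior, and Robinson's condition reads $0\in\mathrm{int}\,g_0'(\bar x)(C-\bar x)$. If it holds, it also holds with some polytope $C_0\subset C$ in place of $C$. For small fixed $\theta>0$ and each $x\in C$, there is then $x'\in C_0$ with
$$\bar x+\theta(x-\bar x)+\tfrac12(x'-\bar x)\in L(0).$$
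Since $C$ is not compact, neither is the bounded set $L(0)$. So alternative (b) occurs.

We now turn to the whole feasible set.

**Theorem 5.4.** *Let $X$ be separable, $g$ of class $C^1$, $\Lambda$ closed and convex, and $S=g^{-1}(\Lambda)\ne\emptyset$. Let $0<\delta\le1$ and $\Omega=\{x:d(g(x),\Lambda)\le\delta\}$. Suppose that $g'$ is uniformly continuous on $\Omega+B_X$, that*
$$\delta B_Y\subset g(x)+g'(x)B_X-\Lambda\quad\forall x\in\Omega,$$
*and that $S$ is nowhere locally compact. Then there is $\sigma>0$ such that, for every $C^1$ map $\tilde g$ with $\sup_X\|\tilde g-g\|\le\sigma$ and $\sup_X\|\tilde g'-g'\|\le\sigma$, the set $\tilde S=\tilde g^{-1}(\Lambda)$ is an $\ell_2$-manifold homeomorphic to $S$.*

*Proof.* Choose $R\in(0,1]$ such that $\|g'(x)-g'(x_0)\|\le\delta/2048$ for $x_0\in\Omega$ and $\|x-x_0\|\le R$. Put $\sigma=\delta R/2048$ and $\kappa=16/\delta$. Note that $\tilde S\subset\Omega$.

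For $x_0\in\Omega$, let $\ell$ be the linearization of $g$ at $x_0$. Both $g-\ell$ and $\tilde g-\ell$ are $\delta/1024$-Lipschitz on $x_0+RB_X$. So Lemma 5.1(i) applies to both maps, and the Hausdorff distance between $S$ and $\tilde S$ is at most $\kappa\sigma=R/128$.

Let $x_0\in\tilde S$, and let $z=\sum\lambda_ix_i$ be a convex combination of points of $\tilde S\cap B(x_0,R/2)$. Convexity of $\Lambda$ gives $d(\tilde g(z),\Lambda)\le(\delta/1024)\sum\lambda_i\|x_i-z\|$. Hence
$$d(z,\tilde S)\le\tfrac1{64}\sum\lambda_i\|x_i-z\|.$$
Each step of the iteration in Lemma 3.2 uses (3.1) only for points within $\frac92\rho$ of one another. That iteration therefore gives a retraction $\tilde r$ of $\{x:d(x,\tilde S)<R/10\}$ onto $\tilde S$ with $\|\tilde r(x)-x\|\le4d(x,\tilde S)$. There is a similar retraction $r$ for $S$.

For $x\in S$ we have $\|r\tilde r(x)-x\|\le R/16$. So $r((1-t)x+t\,r\tilde r(x))$ is a homotopy on $S$ from the identity to $r\tilde r$. By symmetry, $S$ and $\tilde S$ are homotopy equivalent.

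Next fix $x_0\in\tilde S$, and let $\tilde\ell$ be the linearization of $\tilde g$ there. Apply Lemma 5.1(i), with radius 1, to $f=\tilde\ell+y$ for $\|y\|\le\delta':=\delta/32$. This gives
$$\delta'B_Y\subset\tilde\ell(x_0+B_X)-\Lambda,$$
so $\tilde g$ satisfies Robinson's condition at $x_0$.

Suppose that $\tilde\ell^{-1}(\Lambda)$ were locally compact. Lemma 5.1(ii), applied with $\tilde\ell$, $\delta'$, and $f=g$, would make $S\cap(x_0+RB_X)$ compact. Since $d(x_0,S)<R$, this contradicts the assumption on $S$. Thus Theorem 5.2(ii)(b) holds at every point of $\tilde S$, and $\tilde S$ is an $\ell_2$-manifold. The choice $\tilde g=g$ shows the same for $S$. Lemma 2.1(iv) finishes the argument. □

*Remark 5.5.* The homeomorphism in Theorem 5.2 cannot in general be uniformly continuous in both directions. Let $Q:\ell_1\to c_0$ be a bounded linear surjection. On $\ell_1\times c_0\times\mathbb R$, take $g(x,z,t)=Qx-tz$ and $\Lambda=\{0\}$. Robinson's condition holds at 0. Every neighborhood of 0 in $M(0)$ contains a ball of $c_0$. It also contains points $(0,0,t)$ with $t\ne0$, near which $M(0)$ embeds bi-Lipschitzly into $\ell_1\times\mathbb R$.

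Suppose that such an open neighborhood were uniformly homeomorphic to a relatively open subset of a convex set. A homothety would move the image of the ball of $c_0$ arbitrarily close to the image of $(0,0,t)$. The unit ball of $c_0$ would then embed uniformly into $\ell_1$, which is impossible by Raynaud's theorem [13].
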